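\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vT}{\boldsymbol T}
\newcommand{\vX}{\boldsymbol X}
\newcommand{\vS}{\boldsymbol\Sigma}
\newcommand{\vmu}{\boldsymbol\mu}

\begin{document}
\title{\Large\bf Minimax Rates for Estimating the Leading Standardized Eigenvalue
from Separate Groups in Gaussian Repeated Measures Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The null distribution of quadratic-form statistics in split-plot designs depends on
the standardized eigenvalues of the covariance matrix. Sattler (2019) calibrates
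such statistics with estimators that use only inner products of residuals from the
same group. We determine how accurately any estimator of this kind can recover the
largest standardized eigenvalue. For normal data in $a\ge1$ groups of equal size
$n\ge2$, with $d\ge2$ subplot contrasts, we find the minimax error at confidence
$3/4$ up to universal constants. No relation between $a$, $n$ and $d$ is assumed.
For fixed $d$ the error has order $n^{-1/2}a^{-1/(2d)}$. For fixed $n$,
$a\to\infty$ and $d\ge\log a$ it has order $(\log\log a)^2(\log a)^{-5/2}$.
Unrestricted estimators attain $(an)^{-1/2}$ in every dimension. If the groups
share only the eigenvalues of their covariance matrices, the slow rates are minimax
among all estimators. The lower bound rests on an inequality for the Fisher
information of a Gaussian Gram matrix along curves of spectra with constant traces.
\end{abstract}

\noindent{\bf Keywords:} repeated measures, many small groups, minimax lower bound,
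spectrum estimation, Gram matrix.

\section{Motivation and Introduction}

Split-plot studies often record long series of measurements on subjects who fall
into many small groups. Hypotheses about the means can then be tested with a
standardized quadratic form. For normal data its null distribution is that of a
weighted sum of centred $\chi^2_1$ variables. The largest weight $\beta_1$ decides
whether the limit is normal, standardized $\chi_1^2$ or neither, see \citet{PEB} for
one group and \citet{SP} for several. It also fixes the exponential rate at which
the upper tail decays.

\citet{S} extended this theory, under equal covariance matrices, to five asymptotic
frameworks. In two of them the groups stay small while their number grows. He
estimates three traces from inner products within each group and pools the results.
He also suggests that equality of the covariance matrices could be weakened to
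equality of these traces. An estimator of the weights themselves that works in all
five frameworks is regarded there as hardly attainable.

We determine how far this approach can be taken for $\beta_1$, in balanced designs
with normal data. Inner products within groups do give a uniformly consistent
estimator in all five frameworks. But its best possible accuracy is poor. With
bounded group sizes and high dimension, the error decreases only logarithmically in
the number of groups. If this number is bounded by a fixed power of both the group
size and the dimension, all groups together give the same rate as a single one.
Inner products between groups restore the parametric rate under equal covariance
matrices. They do not help if only the traces agree, even if the traces of all
powers do.

The closest earlier results concern a single Gram matrix. \citet{LNW} and
\citet{KV} estimate traces of powers by cycle statistics and obtain the optimal
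sample size for each fixed power. \citet{KV} then recover the spectrum from its
moments. \citet{SW} approximate all eigenvalues from one Gaussian sketch, with an
error relative to the Frobenius norm. This corresponds to our upper bound for one
group, and we use their trace correction in that case.

For many weakly informative observations, rates governed by the number of matching
moments are known in finite mixtures \citep{HK,WY} and in estimation under group
actions \citep{Ban}. Moment matching has recently been used for the spectrum of a
quantum state by \citet{FOW} and \citet{BST}. We follow this general strategy. Two
further steps are needed here. The information in a Gram matrix must be controlled
jointly in its size, the dimension and the number of matched moments. Moreover,
eigenvalues have integer multiplicities, so the least favourable spectra cannot be
chosen among arbitrary measures. To our knowledge, the resulting rate for a growing
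number of groups is new.

Section 2 describes the model and the classes of estimators. Section 3 states the
results, and Section 4 evaluates them in the five frameworks. A short conclusion
follows. All proofs are in the appendix.

\section{Statistical Model and Estimation Problem}

Consider the balanced homogeneous split-plot design
\begin{equation}\label{model}
\vX_{i,j}\stackrel{ind}{\sim}\mathcal N(\vmu_i,\vS),\qquad
i=1,\dots,a,\quad j=1,\dots,n,
\end{equation}
with $a\ge1$, $n\ge2$, $N=an$, unknown means and unknown $\vS>0$. Hypotheses have
the form $\vT\vmu=\boldsymbol0$, where $\vT=\vT_W\otimes\vT_S$ for nonzero
orthogonal projections $\vT_W$ and $\vT_S$. We write $d=\rank\vT_S$ and assume
$d\ge2$. For a time effect or an interaction, $d$ is the number of time points minus
one.

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the nonzero eigenvalues of
$\vT_S\vS\vT_S$, and put
\[
t_r=\tr\big((\vT_S\vS)^r\big)=\sum_{s=1}^d\lambda_s^r,\qquad
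\sigma=\sqrt{t_2},\qquad \beta=\lambda_1/\sigma .
\]
Under the hypothesis, the standardized version of
$Q_N=N\overline{\vX}^\top\vT\overline{\vX}$ is distributed as
$\sum_s\beta_s(C_s-1)/\sqrt2$ with independent $C_s\sim\chi_1^2$. The largest weight
is $\beta_1=\beta/\sqrt{\rank\vT_W}$. The denominator is known, and it equals one
for the hypothesis of no time effect. We therefore take $\beta$ as the target.

We call an estimator \emph{groupwise} if it is a possibly randomized function of the
numbers
\[
(\vX_{i,j}-\vX_{i,k})^\top\vT_S(\vX_{i,l}-\vX_{i,m}),\qquad i\le a,\quad j,k,l,m\le n .
\]
The numbers from different groups may be combined in any way. The estimators
$A_1,A_2,C_1,C_1^\star$ of \citet{S} are groupwise. The largest eigenvalue of the
pooled sample covariance matrix is not, if $a\ge2$. After passing to $p=n-1$
orthonormal contrasts in each group, the displayed numbers are equivalent to
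independent copies $G_1,\dots,G_a$ of the Gram matrix
\begin{equation}\label{gram}
G=\sum_s\lambda_s\,g_sg_s^\top,\qquad g_s\stackrel{iid}{\sim}\mathcal N_p(0,I_p).
\end{equation}

The \emph{minimax error} is the infimum of all $\delta$ for which some estimator
satisfies $P(|\widehat\beta-\beta|\le\delta)\ge3/4$ for all parameter values. We
compare three versions:
\begin{itemize}
\item[(a)] $R_{\rm grp}$, for groupwise estimators in model \eqref{model};
\item[(b)] $R_{\rm all}$, for arbitrary estimators in model \eqref{model};
\item[(c)] $R_{\rm iso}$, for arbitrary estimators when group $i$ has its own
covariance matrix $\vS_i>0$, but all $\vT_S\vS_i\vT_S$ have the same eigenvalues.
\end{itemize}
The assumption in (c) says that $\tr((\vT_S\vS_i)^r)$ does not depend on $i$, for
every $r$. Since the law of \eqref{gram} depends only on the eigenvalues,
$R_{\rm iso}\le R_{\rm grp}$.

Throughout, $c$ and $C$ are positive universal constants that may change from line
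to line, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Minimax Errors and their Asymptotics}

Put
\[
D=\min\{d,\;n+\lfloor\log a\rfloor\},\qquad L=\log(aD),\qquad K=\min\{D,L\},
\]
and define
\begin{equation}\label{rate}
\psi=\psi(a,n,d)=\frac{a^{-1/(2D)}}{\sqrt{n+D}}
\left(\frac{\log(2+D^2/L)}{K}\right)^{2}.
\end{equation}
In the least favourable spectra, $D$ eigenvalues are of comparable size and about
$K$ traces agree. The first factor in \eqref{rate} is the standardized width of the
interval that contains these eigenvalues. The second is the fraction of this width
by which the largest one can move.

\begin{theorem}\label{lower}
For all $a\ge1$, $n\ge2$ and $d\ge2$ we have $R_{\rm iso}\ge c\,\psi(a,n,d)$.
This remains true if the means are known.
\end{theorem}

The bound is attained by a groupwise estimator.

\begin{theorem}\label{upper}
For all $a\ge1$, $n\ge2$ and $d\ge2$ we have $R_{\rm grp}\le C\psi(a,n,d)$. Hence
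\[
R_{\rm grp}\asymp R_{\rm iso}\asymp\psi(a,n,d).
\]
\end{theorem}

For comparison we record the rate without the groupwise restriction. It is
essentially the one-group case.

\begin{theorem}\label{pooled}
For all $a\ge1$, $n\ge2$ and $d\ge2$ we have $R_{\rm all}\asymp N^{-1/2}$.
\end{theorem}

\noindent\textbf{Relation to earlier work.}
Lemma~\ref{psi} gives $\psi\le C(n+\log a)^{-1/2}$. So the information used by
\citet{S} suffices for uniformly consistent estimation of $\beta_1$ whenever
$N\to\infty$, even with two subjects per group. The same information determines
$t_2$ with relative error $O(N^{-1/2})$, see Lemma~\ref{traces}.
Theorem~\ref{lower} shows that this accuracy does not carry over to $\beta$ when
$a\to\infty$, however many further traces are estimated. Since observations can be
discarded, in an unbalanced design with $n_{\min}\ge2$ both $R_{\rm grp}$ and
$R_{\rm iso}$ lie between $c\psi(a,n_{\max},d)$ and $C\psi(a,n_{\min},d)$.

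\medskip
The main tool for Theorem~\ref{lower} is the following inequality. In it, $D$ and
$p$ are arbitrary.

\begin{theorem}\label{fisher}
Let $p\ge1$, $1\le k<D$ and $\rho>0$. Let $t\mapsto\lambda(t)\in[1,1+\rho]^D$ be
continuously differentiable, with $\sum_s\lambda_s(t)^j$ constant for
$j=1,\dots,k$. Then the Fisher information about $t$ in the matrix \eqref{gram}
satisfies
\[
\mathcal I(t)\le D^2\,\frac{\|\dot\lambda(t)\|^2}{\rho^2}
\left(\frac{e\rho^2(p+2k)}{D}\right)^{k+1}.
\]
\end{theorem}

The proof replaces the score by a polynomial of degree $2k+2$ in the $g_s$ that has
the same conditional expectation given $G$. It needs no density for $G$ and no
Gaussian approximation.

\section{Examples}

\subsection{The five frameworks}

Table~\ref{tab} evaluates \eqref{rate} in the frameworks of \citet{S}, using
Lemma~\ref{psi}. In rows (II) and (V) a side condition shortens the formula. The
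remaining cases are covered by \eqref{rate} itself.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}\hline
 & diverging & side condition & order of $R_{\rm grp}$ and $R_{\rm iso}$\\\hline
(I) & $a$ & none & $a^{-1/(2d)}$\\
(II) & $a,d$ & $d\ge\log a$ & $(\log\log a)^2(\log a)^{-5/2}$\\
(III) & $a,n$ & none & $n^{-1/2}a^{-1/(2d)}$\\
(IV) & $d,n$ & none & $n^{-1/2}$\\
(V) & $a,d,n$ & $\min(n,d)\ge\log a$ &
$n^{-1/2}\big(1+\frac{\log a}{\log\min(n,d)}\big)^{-2}$\\\hline
\end{tabular}
\caption{Minimax errors. Constants may depend on the quantities held fixed.
In every row $R_{\rm all}\asymp(an)^{-1/2}$.}\label{tab}
\end{table}

\subsection{Spectra that are hard to distinguish}

For fixed $d\ge3$ there is a simple least favourable curve, namely
\[
\lambda_s(t)=1+2w\big(1+\cos(t+2\pi s/d)\big),\qquad s=1,\dots,d,\quad 0\le t\le\pi/d .
\]
Its first $d-1$ traces are constant, and its largest entry moves by
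$2w(1-\cos(\pi/d))$. For $d=3$ it joins the spectra $(1+4w,1+w,1+w)$ and
$(1+3w,1+3w,1)$. By Theorem~\ref{fisher}, the information in $a$ Gram matrices is at
most $a(nw^2)^d$ times a constant depending on $d$. This explains rows (I) and
(III).

For growing $d$ this curve moves the largest eigenvalue too little. The logarithm in
the numerator of \eqref{rate} comes from giving high multiplicity to the eigenvalues
just below the largest one, see Lemma~\ref{path}.

\section{Conclusion}

For balanced normal split-plot designs we found the minimax error of groupwise
estimators of the leading standardized eigenvalue, up to universal constants. The
ratio $\psi\sqrt N$ is the price of ignoring inner products between groups. It is
also the price of weakening equal covariance matrices to equal eigenvalues. An
analysis of many groups that needs $\beta_1$ should therefore pool the residuals
themselves whenever homogeneity is credible.

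The lower bound concerns estimation and does not limit the level accuracy of tests.
Rotation tests, for example, are calibrated without estimating population
eigenvalues \citep{La,Wa}. Our estimator serves to show that the bound is sharp. We
have not optimized its constants and make no claim about its computing time.

\section{Appendix}

We write $T_k$ for the Chebyshev polynomial of degree $k$. The first two lemmas are
used in several places.

\begin{lemma}\label{psi}
a) Let $\alpha>0$. Up to constants depending on $\alpha$, the rate $\psi$ equals
$(n+\log a)^{-1/2}(\log D/L)^2$ if $L\le\alpha D$, and $n^{-1/2}$ if $a\le D^\alpha$.

b) Always $cN^{-1/2}\le\psi\le C(n+\log a)^{-1/2}$, and $\psi\sqrt N\to\infty$ if
$a\to\infty$.
\end{lemma}

\begin{proof}
a) If $L\le\alpha D$, then $a^{-1/(2D)}\ge e^{-\alpha/2}$, $K$ is comparable to $L$,
$n+D$ is comparable to $n+\log a$, and $D/\alpha\le D^2/L\le2D^2$. If
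$a\le D^\alpha$, then $L\le(\alpha+1)\log D$, and $\log a\le\alpha\log(n+\log a)$
bounds $\log a$ by a multiple of $n$.

b) Either $D\ge L$, or $D<2\log a$. In both cases
$\log(2+D^2/L)/K\ge c/(1+\log a)$. As $2\le D\le n+\log a$, we get
$\psi\ge cn^{-1/2}a^{-1/4}(1+\log a)^{-5/2}$. For the upper bound use $K\ge\log D$
and $a^{-1/D}\le(1+D^{-1}\log a)^{-1}$.
\end{proof}

\begin{lemma}\label{wick}
Let $\Gamma$ be diagonal with entries $\gamma_x\in[0,1]$ and $\tr\Gamma^2\le M$. Let
$Y_1,\dots,Y_j$ be independent $\mathcal N(0,\Gamma)$ vectors and
$\Xi_l=Y_lY_l^\top-\Gamma$. For integers $r_1,\dots,r_j\ge0$ put
\[
H=\frac1{j!}\sum_{\pi\in S_j}
\tr\big(\Xi_{\pi(1)}\Gamma^{r_1}\cdots\Xi_{\pi(j)}\Gamma^{r_j}\big).
\]
Then $\E H^2\le 2M(M+2)\cdots(M+2j-2)/(j-1)!$.
\end{lemma}

\begin{proof}
We have $\E\,\Xi_{xy}\Xi_{x'y'}=\gamma_x\gamma_y(\delta_{xx'}\delta_{yy'}+
\delta_{xy'}\delta_{yx'})$. All terms in the expansion of $\E H^2$ are nonnegative,
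so we may take all $r_l=0$. Then
\[
\E H^2=\frac1{j!}\sum_\pi\E\big[\tr(\Xi_1\cdots\Xi_j)
\tr(\Xi_{\pi(1)}\cdots\Xi_{\pi(j)})\big].
\]
Give each $\Xi_l$ two slots, one for each index. The first trace defines a perfect
matching of the $2j$ slots. A permutation $\pi$, together with a choice of one of
the two covariance terms for each $l$, defines a second matching. These data are
determined by the second matching and the slot at which the second trace starts. So
each matching arises at most $2j$ times.

Summation over the indices gives a factor $\tr\Gamma^{2i}\le M$ for each cycle of
length $2i$ in the union of the two matchings. Finally, the sum of
$M^{\#\text{cycles}}$ over all second matchings is $M(M+2)\cdots(M+2j-2)$. This
follows by induction, because a given slot either closes a cycle with its partner
or is joined to one of the $2j-2$ other slots.
\end{proof}

\subsection*{The lower bound}

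\begin{proof}[Proof of Theorem~\ref{fisher}]
Put $\Xi_s=g_sg_s^\top-I_p$. The vectors $\sqrt{\lambda_s}g_s$, $s\le D$, have score
$S=\sum_s\dot\lambda_s\tr\Xi_s/(2\lambda_s)$. Since $G$ is a function of them,
$\mathcal I(t)=\E\big(\E[S\mid G]^2\big)$.

Fix a real symmetric $\Theta$. Let $\chi=\E e^{i\tr\Theta G}$ and
$A(x)=2i\Theta(I-2ix\Theta)^{-1}$ for $x\in\R$. These matrices commute, and
$A(x)-A(y)=(x-y)A(x)A(y)$. A Gaussian integral gives
\begin{equation}\label{res}
\E\big[\Xi_se^{i\lambda_sg_s^\top\Theta g_s}\big]
=\lambda_sA(\lambda_s)\,\E e^{i\lambda_sg_s^\top\Theta g_s}.
\end{equation}
Hence $\E[Se^{i\tr\Theta G}]=\frac\chi2\sum_s\dot\lambda_s\tr A(\lambda_s)$.

Let $U\subset\{1,\dots,D\}$ have $k$ elements. Iterating the resolvent identity
shows that
\[
A(x)-A(x)\prod_{l\in U}(x-\lambda_l)A(\lambda_l)
\]
is a polynomial in $x$ of degree at most $k-1$. By assumption
$\sum_s\dot\lambda_s\lambda_s^j=0$ for $0\le j<k$, so this polynomial contributes
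nothing to $\sum_s\dot\lambda_s\tr A(\lambda_s)$. In the remaining sum the terms
with $s\in U$ vanish. Averaging over $U$ gives
\[
\E[Se^{i\tr\Theta G}]=\frac{\chi}{2\binom Dk}\sum_{|V|=k+1}c_V
\tr\prod_{l\in V}A(\lambda_l),\qquad
c_V=\sum_{s\in V}\dot\lambda_s\prod_{l\in V\setminus\{s\}}(\lambda_s-\lambda_l).
\]
Let $H_V$ be the average of $\tr\prod_{l\in V}\Xi_l$ over all orderings of $V$, and
put
\[
\widetilde S=\frac1{2\binom Dk}\sum_{|V|=k+1}\frac{c_V}{\prod_{l\in V}\lambda_l}\,H_V .
\]
By \eqref{res} and independence, $\E[(S-\widetilde S)e^{i\tr\Theta G}]=0$ for every
$\Theta$. Uniqueness of Fourier transforms gives
$\E[S\mid G]=\E[\widetilde S\mid G]$, and so $\mathcal I(t)\le\E\widetilde S^2$.

The $H_V$ are orthogonal. Lemma~\ref{wick} with $\Gamma=I_p$ gives
$\E H_V^2\le2(p+2k)^{k+1}/k!$. By the Cauchy--Schwarz inequality,
$\sum_Vc_V^2\le(k+1)\rho^{2k}\binom Dk\|\dot\lambda\|^2$. Thus
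\[
\mathcal I(t)\le\frac{(k+1)\rho^{2k}\|\dot\lambda\|^2(p+2k)^{k+1}}
{2\,D(D-1)\cdots(D-k+1)} .
\]
The product in the denominator is at least $(D!)^{k/D}\ge(D/e)^k$, and $k+1\le D$.
\end{proof}

Next we construct the curve. As in the extrapolation designs of \citet{HL}, we use
Chebyshev points and put extra mass near the end of the interval.

\begin{lemma}\label{path}
There is a universal $c_0\in(0,1)$ with the following property. Let $k,m\ge1$ be
integers with $\log(2m)\le k$, let $D\ge k+1+m(m-1)$, and put
$\eta=(c_0\log(2m)/k)^2$. There is a continuously differentiable curve
$x:[0,\eta]\to[-1,2]^D$ whose first $k$ power sums are constant, whose largest
coordinate is $1+t$, and whose coordinates each have total variation at most one.
\end{lemma}

\begin{proof}
For $j=1,\dots,k$ let $\vartheta_j=(2j-1)\pi/(2k)$ and $z_j=\cos\vartheta_j$. Put
$m_j=m$ for $j\le m$ and $m_j=1$ otherwise. We use one coordinate $x_0(t)=1+t$ and
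$m_j$ coordinates equal to $x_j(t)$. Any remaining coordinates are zero. The $x_j$
solve
\[
m_j\dot x_j=-\ell_j,\qquad x_j(0)=z_j,\qquad
\ell_j=\prod_{1\le l\le k,\ l\ne j}\frac{x_0-x_l}{x_j-x_l}.
\]
Lagrange interpolation gives $\sum_j\ell_jx_j^{r-1}=x_0^{r-1}$ for $1\le r\le k$.
So the first $k$ power sums are constant as long as the solution exists.

Put $u_j=k|x_j-z_j|/\sin\vartheta_j$ and $U=\sum_j\sqrt j\,u_j$, and suppose that
$U\le1/16$. Since $1-|z_l|\ge\sin\vartheta_l/(2k)$, each $x_l$ with $l\ge1$ lies in
$(-1,1)$. For the same reason the numerator of $\ell_j$ is at most $e^{2U}\le2$
times its value at the nodes $z_l$.

For the denominator we use
$|z_j-z_l|=2\sin\frac{\vartheta_j+\vartheta_l}2\sin\frac{|\vartheta_j-\vartheta_l|}2$.
The second sine is at least $|j-l|/k$. The first is at least as large as the second,
and at least $\frac12\sin\vartheta_j$. Therefore
\[
e_{jl}:=\frac{\sin\vartheta_j}{k|z_j-z_l|}
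\le\min\Big\{\frac1{|j-l|},\frac{\pi j}{2(j-l)^2}\Big\}
\le\frac{\sqrt{\pi j/2}}{|j-l|^{3/2}} .
\]
So $e_{jl}\le1$ and $\sum_{l\ne j}e_{jl}\le7\sqrt j$. The relative changes of the
factors $x_j-x_l$, $l\ne j$, add up to at most
$\sum_{l\ne j}(u_je_{jl}+u_le_{lj})\le8U\le1/2$. Thus the nodes stay distinct, and
the denominator keeps at least half of its initial modulus. Using
$|T_k'(z_j)|=k/\sin\vartheta_j$ and $1-z_j\ge j^2/(2k^2)$, we obtain for $t\le\eta$
\[
|\ell_j|\le\frac{4T_k(x_0)\sin\vartheta_j}{k(x_0-z_j)},\qquad
\frac{k|\dot x_j|}{\sin\vartheta_j}\le\frac{8k^2e^{k\sqrt{2\eta}}}{m_jj^2}.
\]
Now $\sum_jm_j^{-1}j^{-3/2}\le5/\sqrt m$. Up to any time $t\le\eta$ before $U$
exceeds $1/16$, it follows that
\[
U\le\sum_j\sqrt j\int_0^t\frac{k|\dot x_j|}{\sin\vartheta_j}
\le40c_0^2\,\frac{(2m)^{\sqrt2c_0}\log^2(2m)}{\sqrt m}.
\]
For small $c_0$ the right side is below $1/16$ for all $m$. Hence the solution
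exists on $[0,\eta]$ and stays in the region $U<1/16$. The same display bounds the
total variations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let all means be zero and $\Lambda=\operatorname{diag}(\lambda)$. On the range of
$\vT_S$ take $\vS_i=O_i\Lambda O_i^\top$ with independent Haar orthogonal matrices
$O_i$. On the kernel take the identity. The resulting law of the $n\times d$ data
matrix of a group is invariant under orthogonal maps from the right. Given its Gram
matrix, its law therefore does not depend on $\lambda$. These Gram matrices are
independent copies of \eqref{gram} with $p=n$. By the two-point argument it suffices
to find two spectra whose values of $\beta$ differ by at least $c\psi$, and for
which the joint laws of these copies have total variation distance less than $1/2$.

Choose
\[
m=\max\Big\{1,\Big\lfloor\tfrac12\sqrt{DK/L}\Big\rfloor\Big\},\qquad
k+1=\min\{D-m(m-1),\ \lceil L\rceil+2\}.
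\]
Then $m(m-1)\le DK/(4L)\le D/4$ and $\log(2m)\le\log D\le k\le CK$. Also $k\ge2$
unless $D=2$. Since $DK/L=\min\{D,D^2/L\}$, we have $\log(2m)\ge c\log(2+D^2/L)$.
Furthermore
\begin{equation}\label{loss}
(100aD^4)^{-1/(k+1)}\ge c\,a^{-1/D}.
\end{equation}
This is clear if $k+1\ge L$. Otherwise $k+1=D-m(m-1)\ge3D/4$, and \eqref{loss}
follows from
\[
\frac{\log a}{k+1}-\frac{\log a}{D}\le\frac{Lm(m-1)}{D(k+1)}\le\frac13 .
\]
With the curve from Lemma~\ref{path}, set
\[
\lambda_s(t)=1+\frac\rho3\big(1+x_s(t)\big)\quad(s\le D),\qquad
\rho^2=\frac{D\,(100aD^4)^{-1/(k+1)}}{e(n+2D)}\le1 .
\]
The expectation of any test based on $a$ copies of $G$ has derivative at most
$\sqrt{a\mathcal I(t)}$ in modulus. Also $\int_0^\eta\|\dot\lambda\|\,dt\le\rho D$.
By Theorem~\ref{fisher}, the total variation distance between $t=0$ and $t=\eta$ is
at most $\sqrt a\,D^2(100aD^4)^{-1/2}=1/10$.

Complete both spectra by the same $d-D$ positive eigenvalues, with sum of squares
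at most one. This adds independent noise with a common law and cannot increase the
distance. The largest eigenvalue grows by $\rho\eta/3$. If $k\ge2$, then
$\sigma\le3\sqrt D$ is constant along the curve. If $D=2$, the second eigenvalue
stays in $[1,2]$ and decreases, while $\partial\beta/\partial\lambda_1\ge c$ and
$\partial\beta/\partial\lambda_2\le0$. In both cases $\beta$ grows by at least
$c\rho\eta/\sqrt D$. By \eqref{loss} and the bounds on $k$ and $m$, this is at least
$c\psi$.
\end{proof}

\subsection*{The upper bound}

From now on $p=n-1$. We need trace estimators whose error is controlled when the
power grows.

\begin{lemma}\label{traces}
a) If $N>2$, there is an unbiased groupwise estimator $\widehat\sigma^2$ of
$\sigma^2$ with variance at most $C\sigma^4/N$.

b) Let $k\ge1$ be an integer with $a\ge e^{Ck}$, and put $\nu=\max\{p,k\}$. Let
$\mathcal R$ be a nonempty set of integers in $[1,\sqrt{\nu k}]$. There are
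groupwise estimators $\widehat t_r$ such that, with probability at least $0.9$, for
all $r\in\mathcal R$,
\[
|\widehat t_r-t_r|\le\sqrt{|\mathcal R|/a}\;e^{Ck}B_r^r,\qquad
B_r=B_r(\lambda)=\max\Big\{\lambda_1,\frac\sigma{\sqrt\nu},
\frac{r\sigma}{k\sqrt\nu}\Big\}.
\]
\end{lemma}

\begin{proof}
Write $G=(Y_j^\top Y_l)_{j,l\le p}$ with independent $Y_l\sim\mathcal N(0,\Lambda)$.
For $r\le p$ let $U_r$ be the average of the cycle statistics
\[
G_{l_1l_2}G_{l_2l_3}\cdots G_{l_rl_1}
=\tr\big(Y_{l_1}Y_{l_1}^\top\cdots Y_{l_r}Y_{l_r}^\top\big)
\]
over all tuples of distinct indices, compare \citet{LNW} and \citet{KV}. It has mean
$t_r$. Let $B\ge\lambda_1$ and $M=\sigma^2/B^2$. Substitute
$Y_lY_l^\top=\Lambda+\Xi_l$ and collect the terms by the set $V$ of indices at which
a factor $\Xi_l$ occurs. Different sets give orthogonal terms. For $|V|=j\ge1$ the
term is $B^r/\binom pj$ times a sum of $\binom rj$ statistics as in
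Lemma~\ref{wick}, with $\Gamma=\Lambda/B$. Since
$\binom rj^2/\binom pj\le(r^2/p)^j/j!$, we get
\begin{equation}\label{var}
\frac{\Var U_r}{B^{2r}}\le\sum_{j=1}^r\frac{(r^2/p)^j}{j!}\,\frac{2j(M+2j)^j}{j!}
\le e^{4r\sqrt{M/p}}+e^{8er^2/p}.
\end{equation}
The last step uses $2j(M+2j)^j/j!\le(4M)^j/j!+(8e)^j$.

a) For $p\ge2$, average $U_2$ over the groups and use the first inequality in
\eqref{var} with $B=\sigma$. For $p=1$, take half the sample variance of the scalars
$G_i$. They have variance $2\sigma^2$ and fourth central moment at most
$60\sigma^4$.

b) If $p\ge k$, let $\widehat t_r$ be the average of $U_r$ over the groups. For
$B=B_r$ both exponents in \eqref{var} are at most $Ck$. Chebyshev's inequality and a
union bound give the claim.

If $p<k$, then $r\le k$ and $B_r=B=\max\{\lambda_1,\sigma/\sqrt k\}$. Let
$Q_i=(G_i)_{11}$, and define $\widehat t_r/(2r)$ as the coefficient of $z^r$ in
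$\log(a^{-1}\sum_ie^{zQ_i/2})$. The function
\[
\varphi(z)=\E e^{z(Q_1-t_1)/2}=\exp\sum_{r\ge2}\frac{t_rz^r}{2r}
\]
satisfies $|\log\varphi|\le k/8$ for $|z|\le1/(2B)$. Its empirical version
$\widehat\varphi$ therefore satisfies $\E|\widehat\varphi/\varphi-1|^2\le e^k/a$ on
$|z|=1/(4B)$. By Cauchy's formula and Markov's inequality, with probability at least
$0.9$,
\[
\sup_{|z|\le1/(8B)}|\widehat\varphi/\varphi-1|\le20e^{k/2}a^{-1/2}\le1/2 .
\]
The coefficients of $\log(\widehat\varphi/\varphi)$ are
$(\widehat t_r-t_r)/(2r)$, $r\ge1$. On this event Cauchy's estimate gives
$|\widehat t_r-t_r|\le80r(8B)^re^{k/2}a^{-1/2}$.
\end{proof}

The next two lemmas are deterministic. In both, $y,\tilde y\in[0,1]^d$,
$\max_sy_s=1$ and $\delta=1-\max_s\tilde y_s$. We put
\[
\Delta_j=\sum_s(y_s^j-\tilde y_s^j),\qquad
\xi(x)=\#\{s:y_s>x\}-\#\{s:\tilde y_s>x\},
\]
\[
P(z)=\prod_s(1-zy_s),\qquad\widetilde P(z)=\prod_s(1-z\tilde y_s),\qquad
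F(z)=\sum_s\big[\log(1-z\tilde y_s)-\log(1-zy_s)\big].
\]
Logarithms are principal. Thus $e^F=\widetilde P/P$, and $F(z)=\sum_j\Delta_jz^j/j$
for $|z|<1$.

\begin{lemma}\label{edge}
Let $0<w\le1$, $u(x)=wx/(1-(1-w)x)$, $J\ge1$ and $\kappa\ge C\log(2J)$. Suppose that
$|\xi(x)|\le J/u(x)^2$ on $(0,1)$. Suppose also that, for some constant $\gamma$,
$|F(z)-\gamma z|\le e^{-\kappa}$ on the disc $|z-(1-w)|\le w/2$. Then
$\delta\le Cw(\log(2J)/\kappa)^2$.
\end{lemma}

\begin{proof}
The map $u$ is an increasing bijection of $[0,1]$. Put $\xi^*=\xi\circ u^{-1}$. For
$z=1-w+w\zeta$ we have $1-zx=(1-(1-w)x)(1-\zeta u(x))$. So for $j\ge1$ the
coefficient of $\zeta^j$ in $F$ is
$j^{-1}\sum_s(u(y_s)^j-u(\tilde y_s)^j)=\int_0^1u^{j-1}\xi^*(u)\,du$. By Cauchy's
estimate,
\begin{equation}\label{mom}
\Big|\int_0^1u^{j-1}\xi^*(u)\,du\Big|\le2^je^{-\kappa},\qquad j\ge2 .
\end{equation}
Assume $\delta>0$. Let $\eta=\min\{1/2,\,1-u(1-\delta)\}$, so that $\xi^*\ge1$ on
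$(1-\eta,1)$. With $l=\lfloor\kappa/10\rfloor$ define
\[
q(x)=\frac{T_l(x)-1}{l^2(x-1)},\qquad f(u)=u^2\,q\Big(\frac{2u}{1-\eta}-1\Big)^2 .
\]
The polynomial $q$ has all its $l-1$ roots in $[-1,1]$ and leading coefficient
$2^{l-1}/l^2$. Hence $f$ has degree $2l$, and the moduli of its coefficients sum to
at most $144^l$. By \eqref{mom},
$|\int_0^1f\xi^*|\le2\cdot576^le^{-\kappa}\le l^{-2}$.

On $[-1,1]$ we have $|q(x)|\le\min\{1,2/(l^2(1-x))\}$. Thus
$\int_{-1}^1q^2\le4/l^2$ and $\int_0^{1-\eta}f|\xi^*|\le2J/l^2$. For
$u\ge1-\eta/2$, the argument of $q$ is at least $1+\eta$. With $v=l\sqrt\eta$ we
have $q(1+\eta)\ge(\cosh v-1)/v^2$, and $q$ is nondecreasing on $[1,\infty)$.
Consequently
\[
\frac{9\eta}{32}\,\frac{(\cosh v-1)^2}{v^4}\le\int_{1-\eta}^1f\xi^*\le\frac{3J}{l^2}.
\]
So $(\cosh v-1)^2/v^2\le11J$, which gives $v\le C\log(2J)$ and
$\eta\le C(\log(2J)/\kappa)^2<1/2$. Hence $u(1-\delta)=1-\eta$. Solving this
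equation gives $\delta\le w\eta/(1-\eta)\le2w\eta$.
\end{proof}

\begin{lemma}\label{stable}
Suppose that $\sum_sy_s^2\le M$, $\sum_s\tilde y_s^2\le M$ and
$|\Delta_j|\le\varepsilon$ for $j=1,\dots,k$.
\begin{itemize}
\item[a)] If $\varepsilon\le e^{-k}$, then
$\delta\le C\min\{1,\sqrt{M/k}\}\,(\log(2M)/k)^2$.
\item[b)] If $k=d$ and $0<\varepsilon^{1/d}\le c$, then
\[
\delta\le C\sqrt{M/d}\;\varepsilon^{1/d}
\left(\frac{\log\big(2+d^2/\log(1/\varepsilon)\big)}{d}\right)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $u(x)\le x$ and $|\xi(x)|\le M/x^2$, we may always take $J=M$ in
Lemma~\ref{edge}. Put $P_0(z)=P(z)e^{z\sum_sy_s}$ and define $\widetilde P_0$ in the
same way. From $|(1-z)e^z|\le e^{|z|^2/2}$ and the power series of $\log P_0$ we get
\begin{equation}\label{prod}
|P_0(z)|,\,|\widetilde P_0(z)|\le e^{M|z|^2/2}\ \text{ for all }z,\qquad
|P_0(z)|\ge(w/2)^M\ \text{ for }|z|\le1-w/2 .
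\end{equation}

a) We may assume $k\ge C\log(2M)$ with a large $C$, since otherwise the claim
follows from $\delta\le1$. Let $F_0(z)=F(z)-\Delta_1z$, so that
$e^{F_0}=\widetilde P_0/P_0$. For $|z|\le1/2$ we have
$|F_0|\le\varepsilon+M2^{-k}\le e^{-k/2}$. Lemma~\ref{edge} with $w=1$ proves the
claim if $M\ge ck$.

Now let $M<ck$ with $c$ small, and put $w=\sqrt{M/k}$. The function
$|\widetilde P_0-P_0|$ is at most $2e^{M/8-k/2}$ on $|z|=1/2$ and at most $2e^{2M}$
on $|z|=2$. By Hadamard's three circles theorem it is at most $2e^{2M-k/4}$ on the
unit disc. For $|z|\le1-w/2$, \eqref{prod} gives
\[
|e^{F_0}-1|\le2\exp\big(2M+M\log(2/w)-k/4\big)\le\tfrac12e^{-k/5}.
\]
As $F_0(0)=0$, we have $|F_0|\le e^{-k/5}$ there. Lemma~\ref{edge} gives the claim.

b) Put $Z=\widetilde P-P=P(e^F-1)$, $\omega=8\varepsilon^{1/d}$ and
$\ell=\log(1/\omega)\asymp d^{-1}\log(1/\varepsilon)$. Up to order $d$, the
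coefficients of $e^F-1$ are dominated by those of $(1-z)^{-\varepsilon}-1$, which
are at most $\varepsilon$. So the coefficients of $Z$ are at most $2^d\varepsilon$
in modulus. As $Z$ has degree at most $d$,
\begin{equation}\label{Z}
|Z(z)|\le\omega^d\qquad\text{for }|z|\le2 .
\end{equation}

Suppose first that $M\le cd$ with $c$ small, and put $w=2(30\omega)^{d/M}\le1$. For
$|z|\le1-w/2$, \eqref{prod} gives $|P|\ge e^{-d}(w/2)^M\ge(10\omega)^d$. Hence
$|F|\le e^{-d}$ there, and Lemma~\ref{edge} yields $\delta\le Cw(\log(2d)/d)^2$.
This suffices, because $w\le C\omega^2\sqrt{M/d}$ and
\[
\omega\log^2(2d)\le\omega\big(\log(2\ell)+\log(2+d/\ell)\big)^2\le C\log^2(2+d/\ell).
\]

For $M>cd$ it remains to prove $\delta\le C\omega(\log(2+d/\ell)/d)^2$. We may
assume $Z\not\equiv0$. Define $\omega_*=\omega e^{-v}$, $v\ge0$, by
$\omega_*^d=\max_{|z-1|\le\sqrt\omega}|Z(z)|$. Then
$\delta^d\le\widetilde P(1)=Z(1)$, so $\delta\le\omega_*$. Take $w=20\omega_*$. On
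the disc in Lemma~\ref{edge} we have $|Z|\le\omega_*^d$ and $|P|\ge(10\omega_*)^d$.
Since $F$ is real at its centre, $|F|\le e^{-d}$ on this disc. We show below that
\begin{equation}\label{J}
|\xi(x)|\le J/u(x)^2\ \text{ on }(0,1),\qquad J=(1+6v)(2+d/\ell)^2 .
\end{equation}
Then $\delta\le C\omega_*(\log(2J)/d)^2$. This follows from Lemma~\ref{edge} if
$d\ge C\log(2J)$, and from $\delta\le\omega_*$ otherwise. Since
$e^{-v}\log^2(2J)\le C\log^2(2+d/\ell)$, the claim follows.

If $\ell\le\sqrt d$, then $J\ge d$ and \eqref{J} is trivial. So let $d<\ell^2$. As
$\omega$ is small, we then have $d\sqrt\omega\le1/100$. Choose
$\varrho\in[\sqrt\omega/2,\sqrt\omega]$ such that $1+\varrho$ has distance at least
$\sqrt\omega/(5d)$ from every $1/y_s$. If $1/x\ge1+\varrho$, then
$u(x)\le w/\varrho\le40\sqrt\omega$, and so $|\xi(x)|u(x)^2\le1600\,d\omega\le1$.

For $1/x<1+\varrho$ we bound $|\xi(x)|$ by counting zeros of $Z$. On the circle
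$|z-1|=\varrho$, every factor of $P$ has modulus at least
$\sqrt\omega/(10d)\ge10\omega$. Thus $|e^F-1|\le1/10$ there, by \eqref{Z}. Let
$\Omega=\{|z-1|<\varrho,\ \im z>0\}$. The function $F$ is analytic and nonconstant
on $\Omega$. After cancelling equal terms, it extends continuously to
$\overline\Omega$ with values in the Riemann sphere. Since $F(1-\varrho)$ is real,
$|\im F|<\pi/2$ on the semicircle. On the diameter, $F$ is infinite or has imaginary
part in $\pi\mathbb Z$. More precisely, $\im F(1/x)=\pi\xi(x)$ if $x$ is none of the
$y_s,\tilde y_s$. By right continuity it suffices to consider such $x$.

Suppose that $\xi(x)\ge2l$ for an integer $l\ge1$, and consider the strip
$\mathcal S=\{\zeta:(2l-1)\pi<\im\zeta<2l\pi\}$. It meets $F(\Omega)$ because
$\Omega$ is connected, and it misses $F(\partial\Omega)$. So
$F(\Omega)\cap\mathcal S$ is nonempty, open and closed in $\mathcal S$. Hence
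$\mathcal S\subset F(\Omega)$. By compactness, $F$ takes the value $2\pi il$ at some
point of $\overline\Omega$, and this point is a zero of $Z$. Negative values of
$\xi$ are treated with $-F$. Thus $Z$ has at least $\lfloor|\xi(x)|/2\rfloor$
distinct zeros in $|z-1|\le\sqrt\omega$.

Now apply Jensen's formula on a disc of radius $1/2$, centred at a point of
$|z-1|\le\sqrt\omega$ where $|Z|=\omega_*^d$. By \eqref{Z}, the number of these
zeros is at most $dv/\log(1/(4\sqrt\omega))\le3dv/\ell$. Therefore
$|\xi(x)|\le1+6dv/\ell\le J$, which proves \eqref{J}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We use two large universal constants, choosing first $\alpha_1$ and then $\alpha_2$.

\emph{Step 1: few groups.} Let $a\le D^{\alpha_2}$, so that $\psi\asymp n^{-1/2}$ by
Lemma~\ref{psi}. We may assume that $n$ is large, since $\beta\in[0,1]$. As in
\citet{SW}, we correct the largest eigenvalue by the trace and put
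\[
\widehat\lambda=\big(\lambda_{\max}(G_1)-p^{-1}\tr G_1\big)/p .
\]
For completeness we bound its error. With a standard normal $d\times p$ matrix $g$,
we have $\lambda_{\max}(G)=\max_{\|u\|=1,\,v}(2v^\top gu-v^\top\Lambda^{-1}v)$. Let
$\gamma\in\R$, $g'\in\R^d$ and $g''\in\R^p$ be further independent standard normal
variables. The processes $v^\top gu+\gamma\|v\|$ and $v^\top g'+\|v\|u^\top g''$ have
equal variances. The covariance of the first exceeds that of the second by
$(\|v\|\|\tilde v\|-v^\top\tilde v)(1-u^\top\tilde u)\ge0$. Apply Jensen's
inequality in $\gamma$, then Slepian's inequality, and then
$2\|v\|\|g''\|\le z\|g''\|^2+\|v\|^2/z$ with $z=\lambda_1+\sigma/\sqrt p$. This gives
\[
\E\lambda_{\max}(G)\le zp+\sum_s\frac{z\lambda_s}{z-\lambda_s}
\le t_1+p\lambda_1+2\sigma\sqrt p .
\]
On the other hand $\lambda_{\max}(G)\ge g_1^\top Gg_1/\|g_1\|^2$. The right side has
mean $t_1+(p-1)\lambda_1$ and variance at most $2p\sigma^2$. Together these facts
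give $\E|\lambda_{\max}(G)-t_1-p\lambda_1|\le6\sigma\sqrt p$. Also $p^{-1}\tr G$ has
mean $t_1$ and variance $2\sigma^2/p$. So
$\E|\widehat\lambda-\lambda_1|\le8\sigma/\sqrt p$. By Lemma~\ref{traces}\,a),
$\widehat\lambda/|\widehat\sigma^2|^{1/2}$ is within $Cn^{-1/2}$ of $\beta$ with
probability at least $3/4$.

\emph{Step 2: the estimator for many groups.} Let $a>D^{\alpha_2}$, so that
$L\le2\log a$. Put
\[
k=\min\{d,\lfloor\alpha_1^{-1}\log a\rfloor\},\qquad\nu=\max\{p,k\}.
\]
Then $k\ge\log D$ and $\min\{d,\nu\}\le D$. Let $\mathcal H$ consist of those
$h\in\{1,2,4,\dots\}$ with $\frac12\sqrt{\nu/d}<h\le\sqrt{\nu/k}$, and let
$\mathcal R=\{jh:1\le j\le k,\ h\in\mathcal H\}$. Then
$|\mathcal R|\le k(2+\log_2D)\le e^{Ck}$. By Lemma~\ref{traces} there is a universal
$C_0$, not depending on $\alpha_1$ or $\alpha_2$, with the following property. For
$\varepsilon=a^{-1/2}e^{C_0k}$, the event
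\[
\mathcal A(\lambda)=\Big\{|\widehat t_r-t_r|\le\tfrac\varepsilon2B_r(\lambda)^r
\text{ for all }r\in\mathcal R,\quad
|\widehat\sigma^2-\sigma^2|\le C_0\sigma^2N^{-1/2}\Big\}
\]
has probability at least $0.85$ under $\lambda$. For large $\alpha_1$ we have
$\varepsilon\le\min\{e^{-2k},a^{-1/4}\}$, and $\varepsilon^{1/k}$ is as small as we
wish.

Enumerate the spectra with positive rational entries. Let $\widehat\beta$ be the
value of $\beta$ at the first one for which $\mathcal A$ occurs, and zero if there
is none. The law of $G_1,\dots,G_a$ is continuous in $\lambda$ in total variation.
So there are rational spectra arbitrarily close to the true one for which
$\mathcal A$ has probability at least $3/4$. It therefore suffices to show that
$|\beta-\tilde\beta|\le C\psi$ whenever $\mathcal A(\lambda)$ and
$\mathcal A(\tilde\lambda)$ intersect.

\emph{Step 3: comparison of two accepted spectra.} Let
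$b=\lambda_1\ge\tilde\lambda_1$, $\sigma_*=\max\{\sigma,\tilde\sigma\}$ and
$M=\sigma_*^2/b^2\in[1,d]$. Then
\[
|\beta-\tilde\beta|\le\frac{\lambda_1-\tilde\lambda_1}{\sigma_*}
+\frac{|\sigma-\tilde\sigma|}{\sigma_*},
\]
and the last term is at most $CN^{-1/2}\le C\psi$. Put
\[
\tau=\Big(\frac{\log D}k\Big)^2\ \text{ if }k<d,\qquad
\tau=a^{-1/(2d)}\Big(\frac{\log(2+d^2/L)}{d}\Big)^2\ \text{ if }k=d .
\]
If $k<d$, then $L\asymp\log a\asymp k\le D$. If $k=d$, then $D=K=d$. In both cases
$\tau/\sqrt\nu\asymp\psi$, in the first by Lemma~\ref{psi}. So it remains to prove
\begin{equation}\label{goal}
\lambda_1-\tilde\lambda_1\le C\sigma_*\tau/\sqrt\nu .
\end{equation}

Suppose that $M\le\nu$, and hence $M\le D$. Let $h$ be the largest power of two not
exceeding $\sqrt{\nu/\max\{M,k\}}$. Then $h\in\mathcal H$, and $B_{jh}\le b$ for
both spectra and all $j\le k$. The vectors $y_s=(\lambda_s/b)^h$ and
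$\tilde y_s=(\tilde\lambda_s/b)^h$ thus satisfy the assumptions of
Lemma~\ref{stable}. Part a) for $k<d$ and part b) for $k=d$ give
\[
\delta\le C\min\{1,\sqrt{M/k}\}\,\tau,
\]
where $C$ does not depend on $\alpha_1$ or $\alpha_2$. In particular $\delta\le1/2$,
by the choice of $\alpha_1$ if $k=d$ and of $\alpha_2$ if $k<d$. Hence
\[
\lambda_1-\tilde\lambda_1=b\big(1-(1-\delta)^{1/h}\big)\le\frac{2b\delta}h
\le\frac{4\sigma_*}{\sqrt\nu}\max\{1,\sqrt{k/M}\}\,\delta ,
\]
and \eqref{goal} follows.

Suppose finally that $x=M/\nu>1$. Then $k<d$, $\nu\le D$ and $1\in\mathcal H$. Take
$y=\lambda/b$ and $\tilde y=\tilde\lambda/b$. For $j\le k$ we have
$B_j\le b\sqrt x$ for both spectra. So $|\Delta_j|\le\varepsilon x^{j/2}\le e^{-k'}$
for $j\le k'=\lfloor k/(1+\log x)\rfloor$. Lemma~\ref{stable}\,a) with $k'$ in place
of $k$ gives
\[
\delta\le C\Big(\frac{(1+\log x)\log(2\nu x)}{k}\Big)^2\le C(1+\log x)^4\,\tau .
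\]
If $k'=0$, this bound follows from $\delta\le1$. Since
$\lambda_1-\tilde\lambda_1=\sigma_*\delta/\sqrt{\nu x}$ and $(1+\log x)^4/\sqrt x$
is bounded, \eqref{goal} holds again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pooled}]
In model \eqref{model}, the $a(n-1)$ orthonormal contrasts are distributed as those
of one group of size $a(n-1)+1$. Step 1 above gives $R_{\rm all}\le CN^{-1/2}$.
Conversely, take zero means and compare the spectra $(1,1,d^{-1},\dots,d^{-1})$ and
$(1+cN^{-1/2},1,d^{-1},\dots,d^{-1})$ with the same eigenvectors. Their values of
$\beta$ differ by order $N^{-1/2}$. The Kullback--Leibler divergence between the
laws of the full data is at most $c^2/4$. For small $c$, Pinsker's inequality
completes the proof.
\end{proof}

\end{document}
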